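# Statistical and low-degree thresholds for eigenspace certification in dense two-block networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An eigenspace certificate either reports a ball of radius below one around the top-two eigenspace of an observed network, or declines. We require coverage for every probability matrix with entries in a declared interval $[a,b]$. We ask when a certificate can avoid declining, as $n\to\infty$, in the balanced two-block model of fixed density $p\in(a,b)$. Let $\theta>1$ be the fixed ratio of the population gap to $\sqrt{np(1-p)}$, so that estimation begins at $\theta=1$, and put $t=(p-a)(b-p)/\{p(1-p)\}$. Certificates whose success is witnessed by a low-degree polynomial have the sharp threshold $\theta=1+t$. Degree $O(\log n)$ and polynomial time suffice above it, and degree $o(n/\log n)$ does not suffice below it. Exhaustive search succeeds already for $\theta>1+(1-c)t$, where $c=c(p)>0$, but no procedure succeeds for $\theta<1+t/(4+t)$. Our certificates are tuned to $p$ and $\theta$ and do not use the labels. The low-degree bound comes from a chain of small vertex sets that displaces a population eigenvector while its own contributions to signed cycle counts cancel.

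*Key words:* confidence regions; stochastic block model; low-degree polynomials; quiet planting; spectral clustering.

**AMS Subject Classifications:** 62G15; 05C80; 60B20; 68Q17.

## 1. Introduction

Suppose that a dense network has one community eigenvalue well clear of the bulk. Under a block model, its eigenvector carries information about the population eigenspace. A sceptical reader accepts that the edges are independent but does not accept the block model. How strong must the signal be before the network itself can convince that reader, and how much computation does this take?

Gokavarapu et al. (2026) give a fully observable certificate for this setting. It is informative when the observed gap exceeds four times a matrix-Bernstein bound on the noise. In our normalisation this requires $\theta$ of order $\sqrt{\log n}$. Even with the true noise norm in place of that bound, the rule requires $\theta+1/\theta>10$. Their lower bound concerns population gaps that tend to zero, whereas the noise is of order $\sqrt n$.

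We study how far such a certificate can be improved in the balanced two-block model at fixed density. The edge probabilities may be declared to lie in $[a,b]$. The number $t\in(0,1]$ is then the largest fraction of the variance of an edge that variation in its probability can explain. The unrestricted setting of Gokavarapu et al. has $t=1$. With the definitions of Section 2, we prove four statements for fixed $\theta>1$:

(i) for $\theta<1+t$, no certificate succeeds in degree $o(n/\log n)$ (Theorem 5);

(ii) for $\theta>1+t$, a polynomial-time certificate succeeds in degree $O(\log n)$ (Theorem 7);

(iii) for $\theta>1+(1-c)t$, an exponential-time certificate succeeds (Theorem 8); and

(iv) for $\theta<1+t/(4+t)$, no certificate of any complexity succeeds (Theorem 9).

For $t=1$, estimation therefore begins at $1$, certification begins between $6/5$ and $2-c$, and low-degree certification begins at $2$. By contrast, estimating the labels of two balanced blocks has no computational gap (Deshpande et al., 2017).

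**Table 1: Existence of a certificate in the dense two-block model.**

| Signal | Unrestricted computation | Low degree |
|---|---|---|
| $1<\theta<1+t/(4+t)$ | no | no |
| $1+t/(4+t)\le\theta\le1+(1-c)t$ | not determined here | no |
| $1+(1-c)t<\theta<1+t$ | yes | no |
| $\theta>1+t$ | yes | yes |

### 1.1 Relation to existing work

Four bodies of work supply context or tools.

First, spiked-matrix theory shows that the empirical eigenvector has error $1/\theta+o(1)$ when $\theta>1$ (see Benaych-Georges and Nadakuditi, 2011). This presupposes a low-rank mean. For arbitrary means we use a form of the matrix Dyson equation (see Ajanki et al., 2019), the formula of Lehner (1999), and the concentration theorem of Brailovskaya and van Handel (2024).

Second, confusion between signal and noise of unknown variance is a known obstacle to small confidence sets (Baraud, 2004; Carpentier et al., 2018). We borrow from Barber (2020) the device of replacing a Bernoulli probability by a random one with the same mean. Agterberg (2026) separates estimation from adaptive inference for a subspace shared by several low-rank matrices. Here coverage must hold without a rank restriction.

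Third, the closest lower bound is that of Bandeira, Kunisky and Wein (2020). They give low-degree evidence that quadratic forms of a Gaussian matrix, including sparse ones, cannot be certified below the spectral bound. Bandeira et al. (2021) and Kunisky and Yu (2024) develop related plantings for regular graphs. We take from this work the idea of concealing a positive spike by negative correlation. The Gaussian construction rotates the eigenvectors of the whole matrix. Our problem needs binary entries, and it needs the edges outside a small vertex set to stay independent. The chain in Section 3 meets both requirements. Matching moments along a hidden direction is also the idea of Diakonikolas et al. (2017).

Fourth, we use the low-degree framework described by Hopkins (2018). Our notion of a low-degree certificate is in the spirit of the low-degree refutations of Kothari et al. (2023). The second-moment step in Section 5 follows the subgaussian method of Perry et al. (2018).

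## 2. Model, certificates and typical graphs

### 2.1 Sampling model and target

Fix $0\le a<p<b\le1$, $\alpha\in(0,1)$ and $\theta>1$. Let $n$ be even, and put
$$
\sigma^2=np(1-p),\qquad t=\frac{(p-a)(b-p)}{p(1-p)},\qquad \rho=\theta+\frac1\theta .
$$
Let $\mathcal P_n$ be the symmetric zero-diagonal matrices with off-diagonal entries in $[a,b]$. Under $\mathbb P_P$ the edges $A_{ij}$, $i<j$, are independent Bernoulli variables with means $P_{ij}$.

Write $U_\star$ and $\widehat U$ for the top-two eigenspaces of $P$ and $A$, with ties broken by any fixed rule. Their distance $d_{\rm Gr}$ is the operator norm of the difference of their projectors, and is at most one.

The benchmark law $\mathbb P_\theta$ has
$$
P^\theta_{ij}=p+\theta\sigma u_iu_j\quad(i\ne j),\qquad u\in\{\pm n^{-1/2}\}^n,\quad u\perp\mathbf 1 . \tag{2.1}
$$
Its gap $\lambda_2(P^\theta)-\lambda_3(P^\theta)$ equals $\theta\sigma$.

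A *certificate* consists of a constant $r<1$ and sets of graphs $\mathcal E_n$ such that
$$
\mathbb P_P\{A\in\mathcal E_n,\ d_{\rm Gr}(\widehat U,U_\star)>r\}\le\alpha
\quad\text{for all }n\text{ and all }P\in\mathcal P_n. \tag{2.2}
$$
It reports radius $r$ on $\mathcal E_n$ and declines elsewhere. Any valid data-dependent radius $r(A)$ gives a certificate with $\mathcal E_n=\{r(A)\le r\}$.

The certificate *succeeds* if $\mathbb P_\theta(\mathcal E_n)\to1$. It *succeeds in degree* $D=D_n$ if there are polynomials $\varphi_n$ of degree at most $D$ in the edge variables with
$$
\varphi_n(A)\ge\mathbf 1\{A\notin\mathcal E_n\}\ \text{ for every graph }A,\qquad \mathbb E_\theta\varphi_n^2\to0 . \tag{2.3}
$$
Our lower bounds allow the certificate to know $u$. Our constructions do not use $u$.

### 2.2 What a typical graph says about its probability matrix

Let $J=\mathbf 1\mathbf 1^\top$, $u_0=\mathbf 1/\sqrt n$ and $Q=I-u_0u_0^\top$. Define
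$$
B=\frac{A-pJ}{\sigma},\quad Y=QBQ,\quad M=\frac{QPQ}{\sigma},\quad
d_i=\sum_{j\ne i}\frac{(P_{ij}-p)^2}{\sigma^2},\quad \Gamma=Q\operatorname{diag}(d_i)Q .
$$
We regard $Y$, $M$ and $\Gamma$ as operators on $u_0^\perp$. Let $y$ be the normalised projection onto $u_0^\perp$ of the second eigenvector of $P$. The interval $[a,b]$ enters through the identity
$$
(x-p)^2+(x-a)(b-x)=(p-a)(b-p)+(a+b-2p)(x-p). \tag{2.4}
$$

Let $m_l$ be the $l$th moment of the semicircle law on $[-2,2]$. For $0<\varepsilon\le1$, let $\mathcal T_n(\varepsilon)$ be the set of graphs satisfying the following conditions.

- **(T1)** $\|B\|\le\theta+2+\varepsilon$, and every degree is within $\varepsilon n$ of $np$.
- **(T2)** $|\lambda_1(Y)-\rho|\le\varepsilon$, and all other eigenvalues of $Y$ lie in $[-2-\varepsilon,2+\varepsilon]$.
- **(T3)** $n^{-1}\sum_j\{(Y^l)_{jj}-m_l\}^2\le\varepsilon$ for $1\le l\le1/\varepsilon$.

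**Lemma 1 (The benchmark is typical):** For each fixed $\varepsilon$, condition (2.3) holds for $\mathcal E_n=\mathcal T_n(\varepsilon)$ with degree $O(\log n)$.

**Proposition 2 (Population constraints):** Let $P=P_n\in\mathcal P_n$ along a sequence $n\to\infty$. Suppose that $\liminf\mathbb P_P\{\mathcal T_n(\varepsilon_n)\}>0$ for some $\varepsilon_n\to0$. Then:

(a) $\|P-pJ\|=O(\sigma)$ and $\|My-\lambda_1(M)y\|\to0$. Uniformly in $i$, the row sums of $P$ are $np+o(n)$ and $0\le d_i\le t+o(1)$.

(b) $\lambda_2(M-\Gamma)\le1+o(1)$.

(c) $\lambda_1(M-\Gamma/\theta)\to\theta$ and $\lambda_2(M-\Gamma/\theta)\le2-1/\theta+o(1)$.

(d) If $w$ is a leading unit eigenvector of $M-\Gamma/\theta$, there are numbers $k_n\le1$, bounded away from zero, such that
$$
d_{\rm Gr}(\widehat U,U_\star)^2=1-k_n\langle y,w\rangle^2+o_{\mathbb P}(1).
$$

The proofs are in Appendices A and B. The target follows the leading direction of $M$, while the observed eigenvector follows that of $M-\Gamma/\theta$. Both lower bounds make these two directions nearly orthogonal.

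For a prior on $\mathcal P_n$, write $\overline{\mathbb P}$ for the joint law of $(P,A)$.

**Lemma 3 (Criterion for failure):** Suppose that $\overline{\mathbb P}\{\mathcal T_n(\varepsilon)\}\to1$ for every $\varepsilon$. Then Proposition 2 holds uniformly on sets of prior probability tending to one. Suppose also that, for a fixed $\eta>0$ and with prior probability at least $1-\eta$, some unit $x\perp u_0$ satisfies
$$
\|(M-\Gamma/\theta-\theta)x\|\le\eta,\qquad|\langle x,y\rangle|\le\eta . \tag{2.5}
$$
Then $\overline{\mathbb P}\{d_{\rm Gr}(\widehat U,U_\star)\ge1-C_\theta\eta\}\ge1-\eta-o(1)$.

**Proof:** A diagonal argument and Markov's inequality give $\varepsilon_n\to0$ such that $\mathbb P_P\{\mathcal T_n(\varepsilon_n)\}\ge1/2$ with prior probability tending to one. Proposition 2 applies to every sequence of such $P$, and hence uniformly. By (c), the leading gap of $M-\Gamma/\theta$ is at least $\rho-2-o(1)$. Thus (2.5) puts $x$ within $C_\theta\eta+o(1)$ of $\pm w$. Now apply (d). $\square$

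## 3. Why low-degree certification fails below $1+t$

### 3.1 A hidden chain

Assume $\theta<1+t$. Choose $\mu\in[0,1)$, $\gamma\in(0,1)$, $L\ge2$ and a unit vector $(h_1,\dots,h_L)$ such that
$$
\mu h_1^2+2\sqrt{\gamma t}\sum_{l<L}h_lh_{l+1}>\theta . \tag{3.1}
$$
This is possible: for $\mu=\gamma=1$ and $h_l\propto t^{l/2}$, the left side tends to $1+t$ as $L\to\infty$. When $t=1$ we can and do take $\mu=0$.

Let $Z$ be standard normal. Fix an even, strictly positive polynomial $f$ with
$$
\mathbb Ef(Z)=1,\qquad\mathbb EZ^2f(Z)=1-\gamma .
$$
To find one, approximate the indicator of a short interval around zero by an even polynomial $q$, in Gaussian $L^2$ with weight $1+x^2$. Then mix $q^2/\mathbb Eq(Z)^2$ with the constant $1$.

Expand $f=\sum_{r\le R}c_r\mathrm{He}_r/r!$ in monic Hermite polynomials, where $R=\deg f$. Then $c_0=1$, $c_2=-\gamma$, and $c_r=0$ for odd $r$. Put $c_r=0$ for $r>R$.

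For a small $\delta>0$, chosen last, set
$$
\pi_l=\delta(1-\delta)^{l-1},\qquad\nu=\mu/\sqrt t,\qquad m=\sqrt{\gamma(1-\delta)/\delta}.
$$
The value of $m$ is chosen so that
$$
\delta m^2+(1-\delta)c_2=0 . \tag{3.2}
$$
Independently give each vertex a uniform sign $\zeta_i$ and a level $\ell_i$. The level is $l\le L$ with probability $\pi_l$, and is $L+1$ otherwise. Let $V_l$ be the vertices of level $l$, and let $V=V_1\cup\dots\cup V_L$.

As a reference law, take independent $\Xi_{ij}\in\{a,b\}$ with means $P^\theta_{ij}$. Let $\chi_{ij}$ be $\Xi_{ij}$ standardised to mean zero and variance one under this law. Given the signs and levels, multiply the reference law by the following factors, which involve disjoint sets of pairs.

1. Each pair inside $V_1$ receives $1+\nu\zeta_i\zeta_j\chi_{ij}/(\pi_1\sqrt n)$.
2. For $l\le L-1$ and $\ell_j>l$, call the pairs from $j$ to $V_l$ a *star of* $j$. Put $z_i=\zeta_i\zeta_j\chi_{ij}/\sqrt{\pi_ln}$ for $i\in V_l$. With $e_r$ the elementary symmetric polynomials, the star receives
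$$
\sum_rm^re_r(z)=\prod_i(1+mz_i)\ \text{ if }\ell_j=l+1,\qquad
\sum_rc_re_r(z)\ \text{ if }\ell_j>l+1 . \tag{3.3}
$$

The first expression in (3.3) links consecutive levels. The second reduces the variance of every later vertex along the same hidden direction.

Each factor has mean one. For large $n$, only the last can be negative, and we correct this as follows. Write $p_k=\sum_iz_i^k$. Comparison of the generating functions $\exp(xp_1-x^2p_2/2+\cdots)$ and $\exp(xp_1-x^2/2)$ gives, for $p_2\le2$,
$$
\Big|\sum_rc_re_r(z)-f(p_1)\Big|\le C_f(1+|p_1|^R)\big(|p_2-1|+\max_i|z_i|\big).
$$
Also $f(x)\ge c_f(1+|x|^R)$. Hence there is $\eta_0\in(0,1)$ such that the factor is positive whenever $|p_2-1|\le\eta_0$ and $n$ is large.

Condition the levels on $\big||V_l|/(\pi_ln)-1\big|\le\eta_0/2$ for $l\le L$. This event has probability $1-e^{-\Omega(n)}$. Then replace each factor by its normalised positive part. The affected factors are polynomially bounded and number at most $Ln$. Hoeffding's inequality for $p_2$ therefore shows that the product changes by $e^{-\Omega(n)}$ in $L^1$.

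The prior is now defined by
$$
P_{ij}=\Xi_{ij}\ \text{ if }\{i,j\}\text{ meets }V,\qquad P_{ij}=P^\theta_{ij}\ \text{ otherwise}. \tag{3.4}
$$
No factor involves a pair disjoint from $V$. Thus $A$ has the same marginal law as if all its edges were drawn with probabilities $\Xi_{ij}$.

### 3.2 The chain is invisible at low degree

**Lemma 4 (Low-degree bound):** If $D=o(n/\log n)$, then, uniformly over polynomials $\varphi$ of degree at most $D$,
$$
\{\overline{\mathbb E}\varphi(A)\}^2\le\{(1-\mu^2)^{-1/2}+o(1)\}\,\mathbb E_\theta\varphi(A)^2 .
$$

**Proof:** Constants here may depend on all parameters, including $\delta$. For an edge set $F$, let
$$
\psi_F=\prod_{ij\in F}\frac{A_{ij}-P^\theta_{ij}}{\sqrt{P^\theta_{ij}(1-P^\theta_{ij})}} .
$$
These functions form an orthonormal basis under $\mathbb P_\theta$. It suffices to bound $\sum_{|F|\le D}(\overline{\mathbb E}\psi_F)^2$. Drawing $A$ from $\Xi$ replaces $\psi_F$, in expectation, by $\prod_F\sqrt{t_{ij}}\chi_{ij}$, where the deterministic numbers $t_{ij}$ tend to $t$ uniformly.

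Let $\Phi(F)$ be the expectation of this product with unconditioned levels and uncorrected factors. It differs from $\overline{\mathbb E}\psi_F$ by at most $C^{|F|}e^{-\Omega(n)}$. There are $e^{O(D\log n)}$ sets $F$, so the squared errors sum to $o(1)$.

Given the signs and levels, the uncorrected expectation of $\prod_F\chi_{ij}$ is $n^{-|F|/2}\prod_{ij\in F}\zeta_i\zeta_j$ times the following weights:

- $\nu/\pi_1$ for each edge inside $V_1$;
- $m^r\pi_l^{-r/2}$ or $c_r\pi_l^{-r/2}$, according to (3.3), for each star containing $r$ edges of $F$;
- zero for any other edge.

Averaging over signs gives $\Phi(F)=0$ unless all degrees of $F$ are even. Independence of the signs and levels makes $\Phi$ multiplicative over connected components.

*Peaks cancel.* Call a vertex of degree two a *peak* if its level exceeds the levels $l\le l'$ of both neighbours. Peaks are not adjacent. Group the level assignments by their set of peaks and by the levels of all other vertices. Within a group, each peak ranges independently over the levels above its $l'$. Its level affects only the weights of its own stars.

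If $l'\ge L$, the weight is zero. If $l<l'$, it contains the factor $c_1=0$. If $l=l'<L$, its conditional mean is $\{\delta m^2+(1-\delta)c_2\}/\pi_l$, which vanishes by (3.2). Hence only assignments without peaks contribute.

In an assignment of nonzero weight, adjacent levels can be equal only if both are $1$. Without peaks, an ascent into a vertex of degree two must therefore be followed by another ascent.

*Cycles.* It follows that every level on a cycle component is $1$. A cycle of length $j$ thus has $|\Phi|\le(\mu+o(1))^jn^{-j/2}$. There are at most $n^j/(2j)$ such cycles. Unions of disjoint cycles, including the empty union, contribute at most
$$
\exp\Big\{\sum_{j\ge3}\frac{(\mu+o(1))^{2j}}{2j}\Big\}\le(1-\mu^2)^{-1/2}+o(1). \tag{3.5}
$$

*Other components.* Let $F$ be nonempty, with even degrees and no cycle component. Suppose it has $v$ vertices and $v+x$ edges, and that $k$ vertices have degree at least four. Then $1\le k\le x$. The edges split into $k+x$ paths between these $k$ vertices, possibly closed, whose interior vertices have degree two.

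Along each path the levels strictly decrease, then stay at $1$, then strictly increase; any of these stages may be absent. There are at most $4^{L+1}$ such sequences of a given length. Each uses at most $2L$ star edges, and a star weight is at most $C$ per edge. A run of $j$ edges at level $1$ has $j-1$ interior vertices, so its weight times their probability is $\nu^j/\pi_1$. Put $\beta=(1+\mu)/2<1$. Since $\sqrt{t_{ij}}\,\nu\le\beta$ for large $n$,
$$
\Phi(F)^2\le C^x\beta^{2|F|}n^{-v-x}.
$$

There are at most $(en/k)^k$ choices for the $k$ vertices. The multiset of path endpoints has at most $\binom{k^2+k+x}{k+x}\le(2ek)^{k+x}$ choices. Given the path lengths, the interior vertices have at most $n^{v-k}$ choices. Summing $\beta^{2|F|}$ over the lengths gives at most $(1-\beta^2)^{-2x}$. The total contribution is at most
$$
\sum_{x=1}^{D}(Cx/n)^x=o(1). \tag{3.6}
$$
Multiplicativity, (3.5) and (3.6) prove the lemma. $\square$

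### 3.3 The chain displaces the population eigenspace

**Theorem 5 (Low-degree lower bound):** Let $1<\theta<1+t$ and $\eta>0$. For small enough $\delta$, the prior (3.4) satisfies
$$
\overline{\mathbb P}\{d_{\rm Gr}(\widehat U,U_\star)\ge1-\eta\}\ge1-\eta \tag{3.7}
$$
for all large $n$. Consequently, no certificate succeeds in degree $o(n/\log n)$.

**Proof:** Lemmas 1 and 4 give $\overline{\mathbb P}\{\mathcal T_n(\varepsilon)\}\to1$ for every $\varepsilon$. We check (2.5) with $x=u$. The constants $C$ and $c_*$ below do not depend on $\delta$.

Put $N=(P-P^\theta)/\sigma$, so that $M=\theta uu^\top+QNQ+o(1)$. We have $|V|\le2L\delta n$. Also $d_i\le C$ on $V$ and $d_i\le C\delta+o(1)$ elsewhere. Therefore $\|\Gamma u\|^2\le C\delta+o(1)$.

For $j\ne k$, condition on the levels and average over the signs. As in Lemma 4, this gives $|\overline{\mathbb E}N_{ij}N_{ik}|\le e^{-\Omega(n)}$. Hence
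$$
\overline{\mathbb E}\|Nu\|^2=n^{-1}\overline{\mathbb E}\|N\|_F^2+o(1)\le C\delta+o(1), \tag{3.8}
$$
and the same bound holds for $u_0$.

Let $v_l$ have entries $\zeta_i/\sqrt{|V_l|}$ on $V_l$ and zero elsewhere. On pairs meeting $V$ we have $N_{ij}=(1+o(1))\sqrt{t/n}\,\chi_{ij}$. Given the signs and levels, distinct $\chi_{ij}$ are independent unless they share a star, in which case their covariance is $O(1/n)$. Each $v_l^\top Nv_{l'}$ therefore has conditional variance $O(1/n)$. Reading off the means from Section 3.1 gives, in probability,
$$
v_1^\top Nv_1\to\mu,\qquad v_l^\top Nv_{l+1}\to m\sqrt{t\pi_{l+1}}=\sqrt{\gamma t(1-\delta)^{l+1}} .
$$
The remaining entries with $l\le l'\le L$ tend to zero.

The unit vector $h=\sum_lh_lv_l$ has $\langle h,u_0\rangle\to0$, because the signs are independent. Since $\|Nu_0\|=O_{\mathbb P}(1)$, we obtain $h^\top QNQh=h^\top Nh+o_{\mathbb P}(1)$. By (3.1), there is $c_*>0$ such that, for every small $\delta$, $\lambda_1(M)\ge\theta+c_*$ with probability tending to one. Proposition 2(a) then gives
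$$
c_*|\langle u,y\rangle|\le\|(M-\theta)u\|+o(1)\le\|Nu\|+o(1).
$$
By (3.8), $\|Nu\|\le\delta^{1/4}$ with probability at least $1-C\sqrt\delta-o(1)$. Lemma 3 now proves (3.7).

Given a certificate, take $\eta<\min(1-r,1-\alpha)$. Averaging (2.2) over the prior gives
$$
\overline{\mathbb P}(\mathcal E_n)\le\alpha+\eta<1 . \tag{3.9}
$$
If (2.3) held in degree $o(n/\log n)$, Lemma 4 would give $\overline{\mathbb P}(\mathcal E_n^c)\le\overline{\mathbb E}\varphi_n\to0$. This is a contradiction. $\square$

**Remark 6:** The construction, Lemma 4 and the limits of $v_l^\top Nv_{l'}$ remain valid at $\theta=0$. Take $[a,b]=[0,1]$ and $\mu=0$. For each $\eta>0$ we obtain a graph law under which, with probability tending to one, $h^\top Bh>2-\eta$ for a unit vector supported on at most $\eta n$ vertices. Yet every polynomial of degree $o(n/\log n)$ has the same mean as under $G(n,p)$, up to $o(1)$ null standard deviations. This is a Bernoulli counterpart of the sparse case of Bandeira, Kunisky and Wein (2020).

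## 4. Certificates and their computability

### 4.1 A matching polynomial-time certificate

**Theorem 7 (Certification above $1+t$):** If $\theta>1+t$, there is a polynomial-time certificate that succeeds in degree $O(\log n)$.

**Proof:** Report $r=1-\varepsilon$ when $n\ge1/\varepsilon$ and $A\in\mathcal T_n(\varepsilon)$, and decline otherwise. Lemma 1 gives success. Fixed numerical precision suffices, since any acceptance set between $\mathcal T_n(\varepsilon/2)$ and $\mathcal T_n(\varepsilon)$ may be used.

We claim that (2.2) holds for some fixed $\varepsilon$. Otherwise it is violated along a sequence with $\varepsilon\to0$ and $n\to\infty$. Proposition 2 applies to the violating matrices, and (d) gives $\langle y,w\rangle\to0$.

The eigenvector equations then give $y^\top Mw\to0$ and $y^\top(M-\Gamma/\theta)w\to0$. Thus the compression of $M-\Gamma$ to $\operatorname{span}\{y,w\}$ is asymptotically diagonal. Its entry at $w$ is
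$$
\theta-(1-1/\theta)w^\top\Gamma w+o(1)\ge\rho-1-o(1),
$$
and $\rho-1>1$. By (b), its entry at $y$ is at most $1+o(1)$. Consequently
$$
\theta+\frac{w^\top\Gamma w}{\theta}-o(1)\le w^\top Mw\le\lambda_1(M)\le1+y^\top\Gamma y+o(1),
$$
which rearranges to
$$
\sum_i(t-d_i)y_i^2+\frac1\theta\sum_id_iw_i^2\le1+t-\theta+o(1). \tag{4.1}
$$
By (a), the left side is at least $-o(1)$. This contradicts $\theta>1+t$. $\square$

### 4.2 Exhaustive search passes the threshold

For $\theta$ just below $1+t$, inequality (4.1) places $y$ on rows with $d_i$ near $t$, and $w$ on rows with $d_i$ near zero. Symmetry of $P$ prevents both sets of rows from being large. A search over small sets excludes the remaining possibility.

**Theorem 8 (Certification below $1+t$):** There is $c=c(p)\in(0,1)$ such that, for every $\theta>1+(1-c)t$, a certificate computable in time $e^{O(n)}$ succeeds.

**Proof:** By Theorem 7 we may assume $\theta\le1+t\le2$. Add to the preceding rule the condition

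- **(T4)** $\|B_{T\times T}\|\le1/2$ for every vertex set $T$ with $|T|\le\kappa n$.

Under $\mathbb P_\theta$ we have $B=\theta uu^\top+W+o(1)$, where $W=(A-P^\theta)/\sigma$. For a fixed unit $x$, Hoeffding's inequality gives $\mathbb P_\theta\{|x^\top Wx|>1/8\}\le2e^{-c_pn}$. Take a $1/4$-net of the unit sphere on each set of size $\lfloor\kappa n\rfloor$. Together these nets have at most $(9e/\kappa)^{\kappa n}$ points. For small $\kappa=\kappa(p)\le1/10$, all the norms $\|W_{T\times T}\|$ are therefore at most $1/4$ with probability tending to one. The spike adds at most $2\kappa$, so the rule succeeds.

Put $c=\kappa/4000$. If (2.2) fails for every $\varepsilon$, we again obtain a sequence satisfying (4.1). For $x\in\{y,w\}$,
$$
x^\top Bx=x^\top Mx+o_{\mathbb P}(1)\ge\theta-o_{\mathbb P}(1).
$$
The rule accepts with probability greater than $\alpha$. Hence some accepted graph has $x^\top Bx\ge1$ for both vectors. On that graph $\|B\|\le5$. For $|T|\le\kappa n$ it follows that
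$$
1\le x^\top Bx\le\tfrac12+10\|x_{T^c}\|,\qquad\text{so}\qquad\|x_{T^c}\|^2\ge\tfrac1{400}. \tag{4.2}
$$

Let $\Delta=t\kappa/4$, $T_1=\{i:d_i\ge t-\Delta\}$ and $T_0=\{i:d_i\le\Delta\}$. These sets are disjoint. By (4.1), both $\|y_{T_1^c}\|^2$ and $\|w_{T_0^c}\|^2$ are at most $2ct/\Delta+o(1)=1/500+o(1)$. By (4.2), both sets have more than $\kappa n$ elements.

Sum (2.4), with $x=P_{ij}$, over $T_1\times T_0$ and divide by $\sigma^2$. The squares contribute at most $\Delta|T_0|$. The products $(P_{ij}-a)(b-P_{ij})/\sigma^2$ are nonnegative and have row sums $t-d_i+o(1)$, so they contribute at most $\Delta|T_1|+o(n)$. Since $\|P-pJ\|=O(\sigma)$, the right side is $t|T_0||T_1|/n+O(\sqrt n)$. Therefore
$$
t\le\frac{\Delta n}{|T_1|}+\frac{\Delta n}{|T_0|}+o(1)\le\frac t2+o(1),
$$
a contradiction. $\square$

## 5. Why the estimation threshold cannot be reached

The next prior combines an undetectable spike with undetectable variation in the probabilities. Together they produce a population eigenvalue above that of the visible communities.

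**Theorem 9 (Unconditional lower bound):** If $1<\theta<1+t/(4+t)$, no certificate succeeds.

**Proof:** Put $\tau=t/2$. Choose $\mu\in(\sqrt\tau,1)$ so close to one that $\lambda_*=\mu+\tau/\mu$ satisfies
$$
\frac\theta2\Big(\frac1\mu+\frac1{\lambda_*}\Big)<1 . \tag{5.1}
$$
At $\mu=1$, this is exactly the assumed bound on $\theta$.

Let the $\zeta_i$ be independent, equal to $0$ with probability $1/2$ and to each of $\pm1$ with probability $1/4$. Let $T$ be their support, and condition on $\big||T|-n/2\big|\le n^{2/3}$. Put $v=\sqrt{2/n}\,\zeta$. Inside $T$, draw independent $P_{ij}\in\{a,b\}$ with means $P^\theta_{ij}+\mu\sigma v_iv_j$. Elsewhere put $P_{ij}=P^\theta_{ij}$.

*The graph law is contiguous to the benchmark.* Given $v$, the edges are independent with means $P^\theta_{ij}+\mu\sigma v_iv_j$. Let $v'$ be an independent copy of $v$, and put $v''_i=\sqrt n\,u_iv_i'$. The ratio $p(1-p)/\{P^\theta_{ij}(1-P^\theta_{ij})\}$ has the form $a_n+b_nnu_iu_j$, with $a_n\to1$ and $b_n\to0$. The second moment of the likelihood ratio is therefore
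$$
\mathbb E\prod_{i<j}\Big(1+\frac{\mu^2\sigma^2v_iv_jv_i'v_j'}{P^\theta_{ij}(1-P^\theta_{ij})}\Big)
\le C\,\mathbb E\exp\Big\{\frac{\mu^2n}2\big(a_n\langle v,v'\rangle^2+|b_n|\langle v,v''\rangle^2\big)\Big\}.
$$
Remove the conditioning on $v$, at the cost of a factor $1+o(1)$. We have $\mathbb Ee^{x\sqrt2\zeta_i}=\cosh^2(x/\sqrt2)\le e^{x^2/2}$. Given $v'$, both $\sqrt n\langle v,v'\rangle$ and $\sqrt n\langle v,v''\rangle$ are thus subgaussian with variance proxy $1+o(1)$. Since $\mu<1$, Hölder's inequality bounds the second moment by a constant. Every graph event of $\mathbb P_\theta$-probability tending to one therefore has $\overline{\mathbb P}$-probability tending to one. In particular, the first hypothesis of Lemma 3 holds.

*The population eigenspace is displaced.* By the coupling (C) in Appendix A and Hoeffding's inequality,
$$
M=Q(\theta uu^\top+N+\mu vv^\top)Q+o_{\mathbb P}(1),\qquad\Gamma=\tau QI_TQ+o_{\mathbb P}(1).
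$$
Here $I_T$ is the coordinate projection. The matrix $N$ is a Wigner matrix on $T$ with entry variance $t/n$, and it is independent of the signs given $T$.

For $\omega>\sqrt\tau$, set $R_\omega=(\omega+\tau I_T/\omega-N)^{-1}$. By fact (W) in Appendix A, $\|R_\omega\|$ is bounded with high probability, and
$$
x^\top R_\omega x'=\langle x,x'\rangle/\omega+o_{\mathbb P}(1) \tag{5.2}
$$
for bounded vectors independent of $N$ given $T$. The vectors $u_0,u,v$ are asymptotically orthonormal. Substitution of (5.2) gives
$$
(M-\Gamma/\theta-\theta)QR_\theta u=o_{\mathbb P}(1),\qquad(M-\lambda_*)QR_\mu v=o_{\mathbb P}(1).
$$
Both test vectors have norms bounded away from zero. Let $x$ be $QR_\theta u$ normalised. It satisfies the first inequality in (2.5) for every $\eta$. Moreover, $\lambda_1(M)\ge\lambda_*-o_{\mathbb P}(1)$.

The left side of (5.1) is the limit of $\theta u^\top(\lambda_*-N)^{-1}u$. By continuity, the limit remains below one at some $\lambda'\in(2\sqrt\tau,\lambda_*)$. Hence $M_0=Q(\theta uu^\top+N)Q$ has $\lambda_1(M_0)\le\lambda'$ with high probability. With $\lambda=\lambda_1(M)$, Proposition 2(a) now gives
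$$
\langle x,y\rangle=\mu\langle v,y\rangle\,x^\top(\lambda-M_0)^{-1}Qv+o_{\mathbb P}(1).
$$
Both $x$ and $M_0$ are independent of the signs. For each fixed $\lambda>\lambda'$, the last bilinear form has conditional mean zero and variance $O(1/n)$. Equicontinuity makes its convergence to zero uniform on compact subsets of $(\lambda',\infty)$. Thus $\langle x,y\rangle\to0$ in probability.

Lemma 3 gives $d_{\rm Gr}(\widehat U,U_\star)\to1$ under $\overline{\mathbb P}$. By (2.2), $\overline{\mathbb P}(\mathcal E_n)\le\alpha+o(1)$. Success and contiguity would instead give $\overline{\mathbb P}(\mathcal E_n)\to1$. $\square$

## 6. Discussion

The results have three consequences for the design of certificates.

First, sharper concentration inequalities cannot remove all the distance between accuracy and certification. Under the benchmark in Theorem 9, the population gap is of order $\sqrt n$ and the empirical eigenvector is correlated with the truth. Every certificate nevertheless fails.

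Second, a declared range for the probabilities has an exact value at low degree. At $p=1/2$, the declaration $P_{ij}\in[1/4,3/4]$ lowers the threshold from $2$ to $5/4$. The separations persist for every $t>0$, so they do not depend on allowing probabilities equal to zero or one.

Third, one test accounts for the gain from exhaustive search. Conditions (T1)–(T3) accept the hidden chain. Condition (T4) inspects small principal submatrices, where the chain has a large eigenvalue.

### 6.1 Scope and limitations

The success statements are asymptotic and concern two equal blocks at fixed density. The balls are centred at $\widehat U$. Coverage holds for every $n$ and every $P\in\mathcal P_n$, but the tolerance and radius in Section 4 come from a compactness argument and are not numerical. The constant $c$ is small. We have not located the exact threshold for unrestricted computation.

Theorem 5 is unconditional for certificates satisfying (2.3). It does not rule out all polynomial-time algorithms. By (3.9), an efficient certificate below $1+t$ would give an efficient test of the benchmark against the hidden chain, with vanishing size and power at least $1-\alpha-\eta$. Lemma 4 is only evidence against such a test, since the general low-degree conjecture has counterexamples (Mao, 2026).

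## 7. Conclusion

In the dense balanced two-block model, the signal of order $\sqrt{\log n}$ required by the Bernstein certificate can be reduced to any constant above $1+t$. This constant is optimal for low-degree certificates. Unrestricted computation improves it strictly, but cannot bring it down to the estimation threshold.

## Appendix A. Standard inputs and proof of Lemma 1

Besides the inequalities of Hoeffding, Efron–Stein and Talagrand, we use three facts.

**(W)** Let $\sqrt n\,W$ be symmetric with zero diagonal. Let its upper entries be independent copies of a fixed bounded centred variable of variance $\tau$. Then $\|W\|\to2\sqrt\tau$ in probability. For continuous $f$ and bounded deterministic $x,x'$,
$$
x^\top f(W)x'-\langle x,x'\rangle\int f\,d\mathrm{sc}_\tau\to0
$$
in probability, where $\mathrm{sc}_\tau$ is the semicircle law of variance $\tau$ (Füredi and Komlós, 1981; Bloemendal et al., 2014). For $\omega>\sqrt\tau$, the integral of $(\omega+\tau/\omega-\cdot)^{-1}$ is $1/\omega$.

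**(C)** Suppose that two symmetric arrays have independent upper entries on the same two values, with means differing by $O(n^{-1/2})$. Generate them from common uniform variables. The centred difference has bounded entries of variance $O(n^{-1/2})$. By matrix Bernstein, its norm is $o_{\mathbb P}(\sqrt n)$.

**(L)** Let $X$ be a sum of independent centred symmetric $d\times d$ matrices, each of norm $O(d^{-1/2})$. Suppose that $\|\mathbb EX^2\|=O(1)$ and that the covariance matrix of the entries of $X$ has norm $O(1/d)$. Then, for deterministic symmetric $X_0$ and $Z\succ0$,
$$
\lambda_1(X_0+X)\le\lambda_1\{X_0+Z^{-1}+\mathbb E(XZX)\}+o_{\mathbb P}(1).
$$
This combines Brailovskaya and van Handel (2024, Section 2.3.2) with Lehner's formula, as stated in Bandeira et al. (2024, equation (1.6)).

For every $P$, the functions $\|B\|$, $\lambda_1(Y)$, $\lambda_1(Y)+\lambda_2(Y)$ and $-\lambda_{\min}(Y)$ are convex and $O(n^{-1/2})$-Lipschitz in the edges. By Talagrand's inequality, each deviates from its mean by a fixed amount with probability $e^{-\Omega(n)}$.

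**Proof of Lemma 1:** It suffices to treat $\varepsilon<(\rho-2)/2$. By (C), $B=\theta uu^\top+W+o_{\mathbb P}(1)$, with $W$ as in (W) and $\tau=1$. Let $g(z)=\int(z-x)^{-1}d\mathrm{sc}_1(x)$. By (W) and the formula for the resolvent of a compression, $u^\top(z-QWQ)^{-1}u\to g(z)$ for $z>2$. The secular equation and interlacing give one outlier of $Y$, at $\rho$. Thus the norm bound in (T1) and condition (T2) hold with tolerance $\varepsilon/2$ on an event $\mathcal G$ of probability $1-e^{-\Omega(n)}$.

Let $I_\varepsilon=[-2-\varepsilon,2+\varepsilon]\cup[\rho-\varepsilon,\rho+\varepsilon]$, and let $k=\lceil C\log n\rceil$ with $C$ large. Choose a polynomial $q$ with $|q|\le1/2$ on $I_{\varepsilon/2}$ and $|q|\ge1$ on $[-\theta-3,\theta+3]\setminus I_\varepsilon$.

Next choose a polynomial mapping the two intervals of $I_\varepsilon$ into $[0,1/4]$ and $[3/4,1]$, respectively. Compose it with $x\mapsto\mathbb P\{\operatorname{Bin}(k,x)>k/2\}$. The result $q_k$ is within $n^{-2}$ of $0$ on the first interval and of $1$ on the second. The polynomial
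$$
\operatorname{tr}\Big(\frac B{\theta+2+\varepsilon}\Big)^{2k}+\operatorname{tr}q(Y)^{2k}+4\{\operatorname{tr}q_k(Y)-1\}^2
$$
is nonnegative, and is at least one if the norm bound or (T2) fails. It is $o(1)$ on $\mathcal G$ and $e^{O(\log^2n)}$ everywhere. Hence it tends to zero in $L^2$.

For the degrees, add $\sum_i\{(A\mathbf 1)_i-np\}^4/(\varepsilon n)^4$, whose $L^2$ norm is $O(1/n)$. Finally, add the statistics in (T3), each divided by $\varepsilon$. Up to $o_{\mathbb P}(1)$ in norm, $Y^l-W^l$ has bounded rank and bounded norm. These statistics therefore tend to zero in probability by (W). They are bounded on $\mathcal G$ and polynomially bounded everywhere, so they also tend to zero in $L^2$. $\square$

## Appendix B. Proof details for the population constraints

### B.1 Concentration and part (a)

For a pair $ij$, put $E_{ij}=Q(e_ie_j^\top+e_je_i^\top)Q$ and $s_{ij}=P_{ij}(1-P_{ij})/\sigma^2=O(1/n)$. Fix a nonreal $z$, and let $G=(z-Y)^{-1}$ on $u_0^\perp$. Let $G^0,G^1$ be its values when $A_{ij}$ is set to $0,1$. Then
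$$
G^1-G^0=\sigma^{-1}G^1E_{ij}G^0 . \tag{B.1}
$$
For unit $x,x'$, put $\xi=Gx$ and $\xi'=Gx'$. A second use of the resolvent identity bounds $|x^\top(G^1-G^0)x'|$ by
$$
\sigma^{-1}(|\xi_i\xi'_j|+|\xi_j\xi'_i|)+C\sigma^{-2}(|\xi_i|+|\xi_j|)(|\xi'_i|+|\xi'_j|).
$$
The squares sum to $O(1/n)$, so Efron–Stein gives $\operatorname{Var}(x^\top Gx')=O(1/n)$. Resolvents span a dense subspace of $C_0(\mathbb R)$. Hence $\operatorname{Var}\{x^\top f(Y)x'\}\to0$, uniformly in $x,x'$, for $f\in C_0(\mathbb R)$.

The norm, the extreme eigenvalues and the degrees also concentrate. Since $\mathcal T_n(\varepsilon_n)$ has probability bounded below, (T1) and (T2) hold with probability tending to one for each fixed $\varepsilon$. The vector $n^{-1/2}(f(Y)_{jj})_j$ is within $o_{\mathbb P}(1)$ of its mean. Condition (T3) and polynomial approximation identify that mean, giving
$$
\frac1n\sum_j\mathbb E\Big|f(Y)_{jj}-\int f\,d\mathrm{sc}_1\Big|\to0,\qquad f\in C_0(\mathbb R). \tag{B.2}
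$$

Jensen's inequality gives $\|P-pJ\|\le\sigma\mathbb E\|B\|=O(\sigma)$. Concentration of the degrees gives the row sums. Summing (2.4) along a row gives $d_i\le t+o(1)$. The same identity with endpoints $0,1$ gives
$$
S:=Q\operatorname{diag}\Big(\sum_js_{ij}\Big)Q=I-\Gamma+o(1)\quad\text{on }u_0^\perp. \tag{B.3}
$$

The matrix $P/\sigma$ is a bounded perturbation of $(np/\sigma)u_0u_0^\top$. Its leading eigenvector is therefore $\pm u_0+O(n^{-1/2})$. The leading spectral term contributes $O(n^{-1/2})$ to unit quadratic forms on $u_0^\perp$. With interlacing, this gives $\lambda_1(M)=\lambda_2(P)/\sigma+o(1)$. Projecting the equation for the second eigenvector completes (a).

The same argument applies to $A$. If $\widehat y$ is the leading unit eigenvector of $Y$, then (T2) gives
$$
d_{\rm Gr}(\widehat U,U_\star)^2=1-\langle y,\widehat y\rangle^2+o_{\mathbb P}(1). \tag{B.4}
$$

### B.2 A deterministic equivalent

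Take expectations in $(z-Y)G=I$ and use (B.1):
$$
I=(z-M)\mathbb EG-\sum_{i<j}s_{ij}\mathbb E(E_{ij}G^1E_{ij}G^0).
$$
Replacing $G^0,G^1$ by $G$ changes a unit bilinear form by at most
$$
C\sigma^{-1}\mathbb E\sum_{i<j}s_{ij}\|E_{ij}x\|\,\|E_{ij}Gx'\|=O(\sigma^{-1}),
$$
by Cauchy–Schwarz. For a symmetric $Z$ on $u_0^\perp$,
$$
\sum_{i<j}s_{ij}E_{ij}ZE_{ij}=Q\Big\{\operatorname{diag}\Big(\sum_js_{ij}Z_{jj}\Big)+(s_{ij}Z_{ij})_{i,j}\Big\}Q . \tag{B.5}
$$
The second matrix in braces has Frobenius norm $O(\|Z\|/\sqrt n)$. By (B.2), expression (B.5) at $Z=G$ equals $g(z)S$ up to an error whose expected norm tends to zero. Since $S\succeq0$, the inverse of $z-M-g(z)S$ has norm at most $1/|\operatorname{Im}z|$. Therefore
$$
\mathbb EG=(z-M-g(z)S)^{-1}+o(1).
$$

Let $K$ be the adjacency operator of the half-line on $\ell^2(\mathbb N)$. It has norm $2$, and $\langle e_1,(z-K)^{-1}e_1\rangle=g(z)$. Define the uniformly bounded operators
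$$
H=\begin{pmatrix}M&S^{1/2}\otimes e_1^*\\S^{1/2}\otimes e_1&I\otimes K\end{pmatrix}.
$$
The upper-left block of $(z-H)^{-1}$ is $(z-M-g(z)S)^{-1}$. Write $f(H)_{00}$ for the upper-left block of $f(H)$. For $f\in C_0(\mathbb R)$ and deterministic unit $x,x'$, we conclude that
$$
\|\mathbb Ef(Y)-f(H)_{00}\|\to0,\qquad x^\top f(Y)x'=x^\top f(H)_{00}x'+o_{\mathbb P}(1). \tag{B.6}
$$

### B.3 Outliers and parts (b)–(d)

Above $2$, the spectrum of $H$ consists of finitely many eigenvalues. Let $\rho_j$ be the $j$th largest of them, or $2$ if there is none. For $z>2$, the Schur complement gives
$$
\rho_j>z\iff\lambda_j\{M+g(z)S\}>z . \tag{B.7}
$$

Let $\psi$ be a unit vector in the spectral subspace above a fixed $z>2$, with first component $\psi_0$. Then $z\le\langle\psi,H\psi\rangle\le2+C\|\psi_0\|$, so $\|\psi_0\|$ is bounded below.

Suppose that $\rho_j>z$ along a subsequence. Take $f\ge0$ in $C_0(\mathbb R)$ equal to one on $[z,\sup_n\|H\|]$ and zero below $z-\eta$. Then $f(H)_{00}$ is bounded below on a deterministic $j$-dimensional subspace. By (B.6), $f(Y)$ has rank at least $j$ with high probability, so $\lambda_j(Y)\ge z-\eta$. Comparison with (T2) gives
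$$
\rho_1\le\rho+o(1),\qquad\rho_2\le2+o(1).
$$

Next suppose that $\rho_1\le z'$ along a subsequence, where $2<z'<z<\rho$. Then $Z=(z-M-g(z)S)^{-1}$ is bounded and positive definite. It equals $f(H)_{00}$ for a fixed $f\in C_0(\mathbb R)$ that agrees with $(z-x)^{-1}$ on $[-\sup_n\|H\|,z']$. By (B.2) and (B.6), $n^{-1}\sum_j|Z_{jj}-g(z)|\to0$. Equation (B.5) now gives
$$
\mathbb E\{(Y-M)Z(Y-M)\}=g(z)S+o(1).
$$
Fact (L) yields $\lambda_1(Y)\le z+o_{\mathbb P}(1)$, contrary to (T2). Hence $\rho_1\to\rho$.

Let $z\downarrow2$ in (B.7) with $j=2$. Since $g(2)=1$, equation (B.3) gives (b).

We also have $\lambda_1\{M+g(\rho_1)S\}=\rho_1$ and $g(\rho)=1/\theta$. This proves the first claim of (c). The second follows from (b) and $\|\Gamma\|\le1+o(1)$.

Finally, let $\psi$ be the leading unit eigenvector of $H$. Its first component $\psi_0$ is a leading eigenvector of $M+g(\rho_1)S$. By (c), $\psi_0/\|\psi_0\|=\pm w+o(1)$. Apply (B.6) with $f$ equal to one near $\rho$ and zero below $(2+\rho)/2$. It gives
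$$
\langle y,\widehat y\rangle^2=\|\psi_0\|^2\langle y,w\rangle^2+o_{\mathbb P}(1).
$$
Together with (B.4), this proves (d). $\square$
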